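\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Formation control at every generic target: directed sensing in the plane and mixed sensing in space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when local exponential stability of the standard distance-based formation controller is guaranteed by the sensing graph alone. We treat all oriented graphs in the plane and, in dimensions $d\ge3$, all directed graphs, with one-way and two-way links mixed freely. In both settings, some fixed positive gains stabilize every generic target if and only if unit gains do, and this happens exactly when two conditions hold. First, every set of agents that senses no outsider induces a generically rigid graph. Second, every strong component containing a one-way link is complete or is a chordless cycle, and all its members sense the same outside agents. For oriented graphs the conditions can be checked in linear time. In the plane they are sufficient for all directed graphs, but we leave their necessity open when a strong component contains links of both kinds.
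\end{abstract}

\section{Introduction}

In distance-based formation control, a team of agents assembles a prescribed shape by correcting the distances along the links of a sensing graph. If every link is sensed from both ends, the controller of \cite{KBF} is a gradient flow, and generic rigidity of the graph gives local exponential convergence to every generic target \cite{Sun}. The graph and the gains can therefore be chosen before the shape is known.

With one-way sensing there is no such guarantee, and directed cycles have long been recognized as the difficulty \cite{BS}. Persistence \cite{Hendrickx,Yu3D} describes when one-way constraints can hold a shape, but does not address a feedback law. The directed triangle is stable at every non-collinear target \cite{Coleader,Cao}. Minimally persistent planar formations with a leader and a first follower can be stabilized even when they have cycles, using gains computed from the target \cite{YuPlane}.

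The closest work is that of Theran, Zelazo and Sidman \cite{TZS} and of Theran, Zelazo, Dewar and Schulze \cite{TZDS}. They give a spectral test for stability at a given target, and they find orientations that are stable at one target and unstable at another. It is also shown in \cite{TZDS} that an acyclic orientation passing a generic rank test, called admissibility, is stable at every generic target, and that acyclic followers may be attached to a stable root. This leaves the following question.
\begin{center}
\emph{For which sensing graphs does one fixed choice of gains stabilize every generic target?}
\end{center}

We answer it for oriented graphs in the plane, and for arbitrary directed graphs in every dimension $d\ge3$ (Theorem~\ref{thm:main}). Apart from a rigidity requirement, the answer does not depend on the dimension. A one-way link may lie on a directed cycle in only two situations: inside a group in which every pair is linked, or on a chordless cycle. In either case, the whole group must sense the same outside agents. Unequal positive gains do not enlarge the class.

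The positive half goes well beyond acyclic graphs. With unit gains, every orientation of a complete graph is stable at every generic target, and so is a directed cycle of any length whose members all sense the same $d$ or more agents of such a formation. The negative half shows how fragile the undirected theory is. For $d\ge3$, making a single link of a non-complete rigid graph one-way creates an open set of unstable targets, whatever the gains.

Necessity is the harder direction, because an unstable subgraph need not make the whole graph unstable. In space we use a third coordinate to isolate a subgraph. In the plane there is no spare coordinate, and the other agents cannot be removed. There we construct degenerate targets at which those agents only average displacements, while one feedback loop has a gain that we can adjust.

\paragraph*{Notations}
We write $p_{ij}=p_i-p_j$. A configuration is \emph{generic} if its coordinates are algebraically independent over $\mathbb Q$. Eigenvalues are counted with algebraic multiplicity. A \emph{Laplacian} is a matrix $\Lambda$ with zero row sums and non-positive off-diagonal entries. The matrix $\eps I+\Lambda$ is invertible for $\eps>0$. If the graph of $\Lambda$ is strongly connected, then zero is a simple eigenvalue, with a positive left eigenvector. We also use the \emph{maximum principle}: if each unknown is a weighted mean of unknowns and prescribed values, and each is joined to a prescribed value by a chain of positive weights, then the solution is unique. If the prescribed values are non-negative, so is the solution, and it is positive at every unknown joined to a positive value.

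\section{Universal Stability}\label{sec:main}

Let $\G$ be a directed graph without loops on a set $\V$ of $n\ge d+1$ agents. We write $i\to j$, and say that $i$ \emph{sees} $j$, if $ij$ is an arc. We write $i\sim j$ if $i$ and $j$ are \emph{adjacent}, meaning that at least one sees the other. Their \emph{link} is \emph{two-way} if each sees the other, and \emph{one-way} otherwise. The graph is \emph{oriented} if all links are one-way.

Fix gains $g_{ij}>0$ on the arcs, and put $g_{ij}=0$ elsewhere. For a target $p^*\in(\R^d)^n$ the controller is
\begin{equation}\label{eq:law}
\dot p_i=-\sum_j g_{ij}\bigl(\|p_{ij}\|^2-\|p^*_{ij}\|^2\bigr)p_{ij}.
\end{equation}
From now on $p$ denotes the target. The linearization of \eqref{eq:law} is $\dot u=-2M(p)u$, where
\begin{equation}\label{eq:M}
(Mu)_i=\sum_j g_{ij}e_{ij}p_{ij},\qquad e_{ij}=p_{ij}^\top(u_i-u_j).
\end{equation}
A \emph{flex} is a vector $u$ with $e_{ij}=0$ on all links. The flexes include the space $\T$ of infinitesimal rigid motions. For $k$ generic points this space has dimension
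\[
\tau(k)=\sum_{i=0}^{k-1}\max\{d-i,0\}.
\]
A graph is \emph{$d$-rigid} if at generic configurations it has no other flexes.

\begin{definition}[Universal stability]
A graph with gains is \emph{universally stable} in $\R^d$ if, for every generic $p$, the matrix $M(p)$ has $dn-\tau(n)$ eigenvalues with positive real part. It is \emph{semistable} in $\R^d$ if there is no $p$, generic or not, at which $M(p)$ has an eigenvalue with negative real part.
\end{definition}

Universal stability says exactly that \eqref{eq:law} is locally exponentially stable, up to congruence, at every generic target. Indeed, both properties force rigidity. For a $d$-rigid graph and a generic target, \cite[Thm.~II.7]{TZDS} states that local exponential stability holds if and only if the edge operator, restricted to the image of the rigidity matrix, has all its eigenvalues in the open right half-plane. The rigidity matrix conjugates this restriction to the map induced by $2M$ on $\R^{dn}/\T$.

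By continuity of eigenvalues, a universally stable graph is semistable, and a graph that is not semistable has an open set of unstable targets. Semistability in $\R^d$ implies semistability in all lower dimensions.

\subsection{The classification}

A vertex set is \emph{closed} if no arc leaves it, and \emph{complete} if its vertices are pairwise adjacent. A \emph{ring} is a set $C=\{c_0,\dots,c_{m-1}\}$, with $m\ge3$ and indices modulo $m$, such that $c_i\to c_{i+1}$ for all $i$, non-consecutive vertices are not adjacent, and at least one link is one-way. The \emph{anchors} of a strong component are the outside vertices seen from it. They are \emph{common} if every vertex of the component sees all of them.

\begin{definition}[Tiered graph]
A directed graph is \emph{tiered} if every strong component that contains a one-way link is complete or a ring, and has common anchors.
\end{definition}

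\begin{theorem}[Classification of universally stable graphs]\label{thm:main}
Let $d\ge2$. If $d=2$, assume that no strong component of $\G$ contains both a one-way and a two-way link. Then the following are equivalent:
\begin{enumerate}[(a)]
\item $\G$ is universally stable in $\R^d$ for some positive gains;
\item $\G$ is universally stable in $\R^d$ with unit gains;
\item $\G$ is tiered, and every closed set induces a $d$-rigid graph.
\end{enumerate}
That (c) implies (b) does not need the assumption for $d=2$.
\end{theorem}

Order the strong components $S_1,\dots,S_r$ so that every set $X_t=S_1\cup\dots\cup S_t$ is closed, and let $X_0=\emptyset$. For oriented graphs, rigidity reduces to a count.

\begin{corollary}[Oriented graphs]\label{cor:oriented}
Let $d\ge2$. An oriented graph satisfies the conditions of Theorem~\ref{thm:main} if and only if it is tiered, each $S_t$ has at least $\min\{d,|X_{t-1}|\}$ anchors, and each component that is a ring of length at least four has at least $d-1$ anchors. This can be checked in linear time.
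\end{corollary}

Both statements are proved at the end of Section~\ref{sec:space}.

\begin{example}[Planar formations]
A wheel whose rim is a directed cycle and whose spokes all point to the hub is universally stable in the plane with unit gains. So is a directed triangle whose members all see a leader and its first follower. If one of these six arcs is deleted, the graph remains rigid, but no fixed positive gains stabilize all generic targets.
\end{example}

\begin{example}[Loss of one measurement]
Let $d\ge3$, take a $d$-rigid graph with two-way links, and delete one arc. The result is strongly connected and is not a ring. It can therefore be made universally stable if and only if it is complete.
\end{example}

\section{Stability of Tiered Graphs}\label{sec:suff}

In this section all gains equal one and $d\ge2$. The matrix $M$ is block triangular, with one diagonal block $M_S$ for each strong component $S$. This block describes $S$ with its anchors held fixed.

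\begin{theorem}[Sufficiency]\label{thm:suff}
If $\G$ is tiered and every $X_t$ induces a $d$-rigid graph, then $\G$ is universally stable in $\R^d$.
\end{theorem}

The proof needs one lemma for each type of component. The first rests on a discrete analogue of the identity behind Korn's first inequality (see \cite{Horgan}).

\begin{lemma}[Complete components]\label{lem:complete}
Let $S$ be a complete component with $m$ vertices and $k$ common anchors, and let $p$ be generic. Then $M_S$ has $\tau(k+m)-\tau(k)$ zero eigenvalues, and its other eigenvalues have positive real part.
\end{lemma}
\begin{proof}
We first consider the matrix $M$ of an arbitrary complete graph. Put $U_{ij}=p_{ij}^\top u_i$, so that $e_{ij}=U_{ij}+U_{ji}$, and put $\Xi=\sum_ip_iu_i^\top$. A vector $u$ lies in $\T^\perp$ exactly when $\sum_iu_i=0$ and $\Xi$ is symmetric. For such $u$, expanding the products gives
\[
\sum_{i,j}U_{ij}U_{ji}=(\tr\Xi)^2+\tr(\Xi^2)=(\tr\Xi)^2+\|\Xi\|_F^2 .
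\]
In $u^\top Mu=\sum_{i\to j}U_{ij}e_{ij}$, set aside one term $U_{ij}U_{ji}$ for each unordered pair. A one-way link $i\to j$ leaves $U_{ij}^2$, and a two-way link leaves $U_{ij}^2+U_{ij}U_{ji}+U_{ji}^2$. Hence, on $\T^\perp$,
\begin{equation}\label{eq:korn}
2\,u^\top Mu\ge\sum_{i\to j}U_{ij}^2+\|\Xi\|_F^2 .
\end{equation}

We claim that for generic $p$ the equations
\begin{equation}\label{eq:null}
U_{ij}=0\ \ (i\to j),\qquad \textstyle\sum_iu_i=0,\qquad \Xi=0
\end{equation}
force $u=0$. This is a rank condition, so one configuration suffices. We use induction on $d$, starting from the trivial case $d=0$. If every vertex sees at least $d$ others, any configuration in general position works.

Otherwise let $v$ see fewer than $d$ vertices. Place the others generically in $\R^{d-1}\times\{0\}$, and $v$ outside this hyperplane. The last row of $\Xi$ gives $u_v=0$. By induction, the first $d-1$ coordinates of every $u_i$ vanish. It follows that $u_i=0$ if $i\to v$. The last coordinates of the $u_i$ now form an affine dependence among vertices seen by $v$. These points are affinely independent, so $u=0$.

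By \eqref{eq:korn}, the quadratic form of $M$ is positive definite on $\T^\perp$. Since $M\T=0$, the matrix $M$ has $\dim\T$ zero eigenvalues, and the others have positive real part.

Finally, link the anchors of $S$ to one another in any way, and discard all other arcs leaving them. The result is a complete graph on $k+m$ vertices. Its spectrum is that of $M_S$ together with that of a complete graph on $k$ vertices, and the lemma follows.
\end{proof}

The second lemma combines passivity with a small-gain argument. Single agents may amplify a disturbance, but the amplifications cancel around the ring.

\begin{lemma}[Ring components]\label{lem:ring}
Let $S$ be a ring component with $k$ common anchors, and let $p$ be generic. Every non-zero eigenvalue of $M_S$ has positive real part. Zero is not an eigenvalue if $k\ge d$, and it is simple if $k=d-1$.
\end{lemma}
\begin{proof}
Number the ring $1,\dots,m$ so that $m\to1$ is one-way. Let $b_i=1$ if $i\to i-1$ and $b_i=0$ otherwise, so that $b_1=0$. Put $a_i=p_i-p_{i+1}$ and $K_i=\sum_op_{io}p_{io}^\top$, where $o$ runs over the anchors.

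Let $s$ lie in the closed first quadrant $\mathcal K\subset\mathbb C$, with $s\ne0$ or $k\ge d$. Then $H_i=(sI+K_i)^{-1}$ exists and equals $H_i'-\mathrm iH_i''$, where $H_i'$ and $H_i''$ are real, positive semidefinite, and have a positive definite sum. Set
\[
\alpha_i=a_i^\top H_ia_i,\quad \beta_i=a_{i-1}^\top H_ia_{i-1},\quad \gamma_i=a_{i-1}^\top H_ia_i .
\]
Then $\alpha_i\ne0$. Cauchy--Schwarz, applied to $H_i'$, to $H_i''$ and then in $\R^2$, gives $|\gamma_i|^2\le|\alpha_i||\beta_i|$.

For a matrix $A$ and a real vector $a$, the number $a^\top\operatorname{adj}(A)a$ depends on $A$ only through its compression to $a^\perp$. Because the anchors are common, $K_i$ and $K_{i+1}$ have the same compression to $a_i^\perp$. Thus
\[
\alpha_i\det(sI+K_i)=\beta_{i+1}\det(sI+K_{i+1}).
\]
Hence $\prod_i\alpha_i=\prod_i\beta_i$, and so
\begin{equation}\label{eq:gain}
\textstyle\prod_i|\gamma_i/\alpha_i|\le1 .
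\end{equation}

Suppose that $(sI+M_S)u=0$. Write $y_i=a_i^\top u_i$, $z_i=a_i^\top u_{i+1}$ and $e_i=y_i-z_i$, so that
\begin{equation}\label{eq:ringeq}
(sI+K_i)u_i=-a_ie_i+b_ia_{i-1}e_{i-1}.
\end{equation}
Put $P_i=-\bar y_ie_i$ and $Q_i=-\bar z_ie_i=P_i+|e_i|^2$. Multiplying \eqref{eq:ringeq} by $\bar u_i^\top$ gives
\[
P_i=\bar u_i^\top(sI+K_i)u_i+b_iQ_{i-1}.
\]
Since $b_1=0$, induction shows that $P_i,Q_i\in\mathcal K$. Therefore
\begin{equation}\label{eq:link}
|z_i|^2=|y_i|^2+2\operatorname{Re}P_i+|e_i|^2\ge|y_i|^2+|e_i|^2 .
\end{equation}
Next, \eqref{eq:ringeq} gives $y_i=-\alpha_ie_i+b_i\gamma_ie_{i-1}$ and $z_{i-1}=-\gamma_ie_i+b_i\beta_ie_{i-1}$. Eliminating $e_i$,
\[
(\gamma_i/\alpha_i)y_i=z_{i-1}-b_i\delta_ie_{i-1},\qquad \delta_i=\beta_i-\gamma_i^2/\alpha_i .
\]
Here $\delta_i=\bar v^\top H_iv$ for $v=a_{i-1}-(\gamma_i/\alpha_i)a_i$. Thus $\bar\delta_i\in\mathcal K$ and $\operatorname{Re}(\delta_iQ_{i-1})\ge0$. Taking squared moduli, we obtain
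\begin{equation}\label{eq:node}
|z_{i-1}|\le|\gamma_i/\alpha_i|\,|y_i| .
\end{equation}
If some $z_i$ vanishes, then by \eqref{eq:link} and \eqref{eq:node} all of them do, and $e=0$. Otherwise \eqref{eq:gain} and \eqref{eq:node} give $\prod|z_i|\le\prod|y_i|$, and again $e=0$ by \eqref{eq:link}. Now \eqref{eq:ringeq} gives $u=0$. Since $M_S$ is real, only the claim for $k=d-1$ remains.

In that case, rotation about the anchors gives a zero eigenvalue. It is enough to find one configuration at which this eigenvalue is simple. Put the ring at distinct points of a generic line with unit direction $a$. Then $\ker K_i$ is spanned by a vector $\nu_i$ with $a^\top\nu_i=1$, and
\[
(M_Su)_i=K_iu_i+(\Lambda\theta)_i\,a,\qquad \theta_i=a^\top u_i,
\]
for a strongly connected Laplacian $\Lambda$. The kernel of $M_S$ is spanned by $(\nu_i)$. If $\pi$ is a positive left null vector of $\Lambda$, then $(\pi_i\nu_i)$ is a left null vector of $M_S$. The two vectors are not orthogonal, so zero is simple.
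\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Let $p$ be generic, and let $\phi_t$ be the dimension of the space of flexes of $X_t$ that vanish on $X_{t-1}$. By induction on $t$, all the $X_t$ are $d$-rigid if and only if
\begin{equation}\label{eq:count}
\phi_t=\tau(|X_t|)-\tau(|X_{t-1}|)\quad\text{for all }t .
\end{equation}
It therefore suffices to show that $M_{S_t}$ has $\phi_t$ zero eigenvalues and that its other eigenvalues have positive real part.

If $S_t$ has no one-way link, this holds because $M_{S_t}$ is symmetric and positive semidefinite, with those flexes as its kernel. Otherwise, let $S_t$ have $m$ vertices and $k\le|X_{t-1}|$ common anchors, and put
\[
\psi(k)=\tau(k+m)-\tau(k).
\]
This function decreases strictly until it reaches zero at $k=d$, and \eqref{eq:count} reads $\phi_t=\psi(|X_{t-1}|)$. If $S_t$ is complete, or is a ring with $k\ge d-1$, then $M_{S_t}$ has $\psi(k)$ zero eigenvalues by the lemmas. The rigid motions fixing the anchors account for all of them, so $\phi_t=\psi(k)$, as required. If $S_t$ is a ring with $m\ge4$ and $k\le d-2$, counting links gives $\phi_t\ge m(d-k-1)>\psi(k)$. This contradicts \eqref{eq:count}, so the case does not occur.
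\end{proof}

\section{Two Reductions for Necessity}\label{sec:tools}

The first reduction makes the problem local to a ring.

\begin{definition}[Ring property]
A directed graph has the \emph{ring property} if the following holds for every ring $C$ and every $b\notin C$ seen from $C$. The vertex $b$ is adjacent to all of $C$, and if $b$ sees a vertex of $C$, then $|C|=3$.
\end{definition}

\begin{lemma}\label{lem:structure}
A directed graph with the ring property is tiered.
\end{lemma}

The proof is combinatorial and is in Appendix~\ref{app:structure}.

The second reduction lets us work at degenerate targets. If $A$ is a positive diagonal $d\times d$ matrix, then $M(Ap)=(I\otimes A)M(p)(I\otimes A)$. Hence, for a semistable graph,
\begin{equation}\label{eq:pencil}
\det\bigl(sI\otimes B+M(p)\bigr)\ne0\qquad(\operatorname{Re}s>0)
\end{equation}
for all $p$ and all positive diagonal $B$. In particular, the system
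\begin{equation}\label{eq:sys}
Bu_i+\sum_jg_{ij}e_{ij}p_{ij}=0\qquad(i\in\V)
\end{equation}
is nonsingular.

Consider square linear systems that depend continuously on a parameter in a connected set. Call such a family \emph{one-signed} if its determinant does not take both a positive and a negative value. A family of nonsingular systems is one-signed. The property is preserved by continuous invertible operations on the equations or the unknowns, and by pointwise limits.

\begin{lemma}[Cutting a loop]\label{lem:cut}
In a one-signed family, replace one equation $f(u)=0$ by a linear normalization $\ell(u)=1$. If the new system has a unique solution for every parameter value, then $f$ does not take both signs on these solutions.
\end{lemma}
\begin{proof}
By Cramer's rule, the original determinant is $f(u)$ times the new one. The new determinant is continuous and never zero, so its sign is constant.
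\end{proof}

We say that the equation $f=0$ is \emph{cut}, and call $f(u)$ its \emph{residual}. In the plane we write $u_i=(x_i,y_i)$, and speak of the horizontal and vertical equations of vertex $i$ in \eqref{eq:sys}.

\section{Oriented Graphs in the Plane}\label{sec:plane}

\begin{theorem}[Planar obstruction]\label{thm:plane}
An oriented graph that is semistable in $\R^2$ for some positive gains is tiered.
\end{theorem}

Throughout this section $\G$ is such a graph, $C=\{c_0,\dots,c_{m-1}\}$ is any of its rings, and $w=c_0$, $a=c_1$. Each statement also applies after a cyclic shift of the indices.

\subsection{The neighbors of a ring}

\begin{lemma}\label{lem:first}
There is no $b\notin C$ such that $c_0\to b$, $c_2\not\to b$, and $b$ sees no vertex of $C\setminus\{c_1\}$.
\end{lemma}
\begin{proof}
Suppose that $b$ exists, and put $v=c_2$ and $X=C\setminus\{a\}$. Split the vertices outside $C$ into three sets. Those that see a vertex of $X$ form $O$. Of the rest, those seen by $v$ form $F_0$, and the others form $F_1$. Then $b\in F_1$.

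Place each $i\in X$ at $(t_i,0)$, with the $t_i$ distinct and non-zero. Place each $j\notin X$ at $(0,h_j)$, where $h_a=1$ and $h_j$ equals $0$, $\eta\eps$ and $h$ on $O$, $F_0$ and $F_1$, respectively. The parameter is $(\eta,h)\in\R\times(0,\infty)$, and $B=\diag(\beta,\eps)$.

We first let $\beta\to0$. Vertices of $F_0\cup F_1$ see only the vertical axis, so their horizontal equations, divided by $\beta$, are $x_j=0$. The only vertex of $X$ seen by $a$ is $v$, so the horizontal equation of $a$ becomes $e_{av}=0$. Use it to remove $e_{av}$ from the vertical equation of $a$. The arcs from $O$ to $X$ are horizontal, so the vertical equations outside $X$ now read $(\eps I+\Lambda)y=0$ for a Laplacian $\Lambda$ on $\V\setminus X$. We replace them by $y_j=0$ for $j\notin X$.

For $i\in X$ and $j\notin X$, put
\[
\sigma_i=-y_i/t_i,\qquad r_{ij}=x_i+\sigma_ih_j-x_j,
\]
so that $e_{ij}=t_ir_{ij}$. The equation $e_{av}=0$ says that $x_a=x_v+\sigma_v$. For $j\in O$, the value $x_j$ is a weighted mean of values on $X$. The equations of $i\in X$ are
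\begin{align}
\sum_{j\notin X}g_{ij}t_i^2r_{ij}+\sum_{j\in X}g_{ij}(t_i-t_j)^2(x_i-x_j)&=0,\label{eq:hor}\\
\eps\sigma_i+\sum_{j\notin X}g_{ij}h_jr_{ij}&=0.\label{eq:ver}
\end{align}

Now let $\eps\to0$. A vertex $i\in X\setminus\{w\}$ does not see $a$. If it sees a vertex of $F_1$, then \eqref{eq:ver} tends to $x_i+\sigma_ih=0$, and the arcs to $F_1$ drop out of \eqref{eq:hor}. Otherwise we divide \eqref{eq:ver} by $\eps$ and obtain
\begin{equation}\label{eq:slope}
\sigma_i=-\eta\, x_i\sum_{j\in F_0}g_{ij}.
\end{equation}
The vertex $v$ is of the second kind.

Cut the horizontal equation of $w$, and normalize by $x_w=1$. Every other value of $x$ on $X\cup O$ is a weighted mean of values on $X\cup O\cup F_0$, and is joined to $w$ along the ring. By the maximum principle these values are unique and positive. They do not depend on the parameter, and they all equal one if $F_0=\emptyset$. They determine $\sigma_i$ for $i\ne w$, and hence $x_a$.

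With $\kappa=\sum_{j\in F_1}g_{wj}/g_{wa}>0$, the vertical equation of $w$ is $r_{wa}+\kappa hr_{wb}=0$, and it determines $\sigma_w$. We also have $r_{wb}-hr_{wa}=1-h+hx_a$. Since $w$ sees no vertex of $X$, the residual is a fixed positive multiple of
\[
\frac{\kappa(1-h)(1-h+hx_a)}{1+\kappa h^2}+\sum_{j\in O\cup F_0}\frac{g_{wj}}{g_{wa}}(1-x_j).
\]
If $F_0\ne\emptyset$, then $x_a$ is a non-constant affine function of $\eta$, by \eqref{eq:slope}. The residual then takes both signs at $h=2$. If $F_0=\emptyset$, then $x_a=1$, and the expression is $\kappa(1-h)/(1+\kappa h^2)$, which also takes both signs. Either case contradicts Lemma~\ref{lem:cut}.
\end{proof}

Call $b\notin C$ a \emph{clone} of $c_j$ if $c_{j-1}\to b\to c_{j+1}$ and $b$ is adjacent to no vertex of $C$ outside $\{c_{j-1},c_j,c_{j+1}\}$. Replacing $c_j$ by a clone gives another ring.

\begin{lemma}\label{lem:neighbors}
Let $b\notin C$.
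\begin{enumerate}[(a)]
\item If $c_i\to b$, then $b\sim c_{i+2}$.
\item If $b$ is seen from $C$ and sees a vertex of $C$, then $b$ is a clone of some $c_j$. If moreover $m\ge4$, then $b\not\sim c_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $m$. In the situation of (b), there are $i$ and $1\le r\le m-1$ such that $c_i\to b\to c_{i+r}$ and all neighbors of $b$ on $C$ are among $c_i,\dots,c_{i+r}$. Lemma~\ref{lem:first} excludes $r=1$. If $r\ge3$, then $b,c_{i+r},\dots,c_i$ is a shorter ring. Applying (a) to this ring and the arc $c_i\to c_{i+1}$ gives $c_{i+1}\sim c_{i+r}$, which is a chord of $C$. Hence $r=2$, and $b$ is a clone.

Suppose next that $c_i\to b$ and $b\not\sim c_{i+2}$. Then $b$ is not a clone of $c_{i+1}$. So either $b$ sees no vertex of $C$, or it is a clone of $c_i$ and sees only $c_{i+1}$ on $C$. Both contradict Lemma~\ref{lem:first}, which proves (a).

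Finally, let $m\ge4$ and let $b$ be a clone of $c_j$. By (a), $c_j\to b$ would give $b\sim c_{j+2}$, which is false. Exchanging the roles of $b$ and $c_j$ excludes $b\to c_j$.
\end{proof}

\subsection{Vertices that do not see the ring}

\begin{lemma}\label{lem:second}
Suppose that $c_1$ sees a vertex $o\notin C$ that does not see $c_3$. Then $c_0$ sees a vertex outside $C$, and every such vertex is adjacent to $c_1$.
\end{lemma}
\begin{proof}
Otherwise, either $w$ sees only $a$, or $w$ sees some $b\notin C$ with $b\not\sim a$. We treat both cases together, omitting $b$ in the first. By Lemma~\ref{lem:neighbors}(b), each of $b$ and $o$ either sees nothing on $C$ or is a clone of $a$. Thus neither sees a vertex of $C\setminus\{c_2\}$.

Take $B=I$, the parameter $\eta\in\R$, and
\[
p_a=(L,0),\quad p_w=(L,L),\quad p_b=(0,L),\quad p_o=(0,\eta/L).
\]
Place $c_k$ at $(k-2,0)$ for $2\le k\le m-1$, and all remaining vertices at the origin. Call $a,w,b$ \emph{far} and the other vertices \emph{near}. Let $t_i$ be the first coordinate of $p_i$, and put
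\[
\rho=x_w+y_w,\qquad \ell_i=\sum_{j\text{ near}}g_{ij}(t_i-t_j)^2(x_i-x_j).
\]

We let $L\to\infty$, after dividing by $L^2$ each equation whose coefficients grow. The equations of $a$ then say that $x_a$ is a weighted mean of the $x_j$ with $a\to j$, and that
\begin{equation}\label{eq:ya}
y_a=\eta\, g_{ao}(x_a-x_o).
\end{equation}
The vertex $b$ sees only the vertical axis. Hence $x_b=0$, and $y_b$ is a weighted mean of the $y_j$ with $b\to j$, or zero if there are none. The equations of $w$ become
\begin{equation}\label{eq:w}
g_{wa}(y_w-y_a)+\Sigma=0,\qquad g_{wb}x_w+\Sigma=0,
\end{equation}
where $\Sigma=\sum_{j\text{ near}}g_{wj}(\rho-x_j-y_j)$. If $b$ is absent, then $\Sigma=0$ and the second equation is replaced by $x_w=0$.

For a near vertex $i$, arcs to $a$, $b$ and $w$ correspond to the conditions
\[
x_i=x_a,\qquad y_i=y_b,\qquad x_i+y_i=\rho .
\]
If $i$ sees two far vertices, its limiting equations are the two corresponding conditions. If it sees three, then $u_i$ is their weighted least-squares solution. If it sees exactly one, we resolve its equation along and across that arc before rescaling. In the limit the corresponding condition holds, and $(x_i+\ell_i,y_i)$ is parallel to the limiting direction of the arc. If it sees none, then $(x_i+\ell_i,y_i)=0$.

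Cut the first equation in \eqref{eq:w}, and normalize by $\rho=1$. Let $Y$ consist of the near vertices other than those that see both $w$ and another far vertex. For $i\in Y$,
\begin{equation}\label{eq:Y}
\begin{cases}
x_i=x_a&\text{if }i\to a,\\
2x_i+\ell_i=1&\text{if }i\to w,\\
x_i+\ell_i=0&\text{otherwise.}
\end{cases}
\end{equation}

We claim that these equations and the one for $x_a$ involve only $Y\cup\{a\}$. A near vertex $j$ occurs in the equation of another vertex only if it lies on $C$ or is seen by one of $a,c_3,\dots,c_{m-1}$. Suppose that such a $j$ sees $w$. Then $j$ is $c_{m-1}$ or a clone of it. For $m\ge4$ this is Lemma~\ref{lem:neighbors}(b), and for $m=3$ it holds because $a\to j\to w$. So $j,w,a$ are consecutive on a ring. Hence $j\not\to a$, and $j\not\to b$ by Lemma~\ref{lem:neighbors}(a). This proves the claim.

The last two equations in \eqref{eq:Y} are weighted means involving the prescribed values $1/2$ and $0$. Every vertex seen by $a$ has an equation of one of these two types. The maximum principle therefore determines $x$ on $Y\cup\{a\}$, and the path $a\to c_2\to\dots\to c_{m-1}$ shows that $x_a>0$. Also $x_o=0$, because $o$ is of the third type and $\ell_o=0$.

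A vertex $j$ seen by $b$ does not see $b$, so $y_j$ is $0$, $1-x_j$ or $1-x_a$. This determines $y_b$. It then determines $u_i$ for all near vertices, and finally $\Sigma$, $x_w$ and $y_w$. None of these values depends on $\eta$. By \eqref{eq:ya}, the residual is a constant minus $\eta\,g_{wa}g_{ao}x_a$. It takes both signs, contrary to Lemma~\ref{lem:cut}.
\end{proof}

\begin{lemma}\label{lem:common}
If $o\notin C$ is seen from $C$ and sees no vertex of $C$, then every vertex of $C$ sees $o$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:neighbors}(a), $c_i\to o$ implies $c_{i+2}\to o$. If the statement fails, then $m$ is even, and we may assume that $c_1\to o$ and $c_2\not\sim o$. Lemma~\ref{lem:second} gives $b\notin C$ with $c_0\to b$ and $b\sim c_1$. Since $m\ge4$, a clone is not adjacent to two consecutive vertices of $C$. So $b$ sees no vertex of $C$, and $c_2\to b$. Apply Lemma~\ref{lem:second} to the arc $c_2\to b$, with the indices shifted by one. It gives $o\sim c_2$, a contradiction.
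\end{proof}

\subsection{Clones}

\begin{lemma}\label{lem:third}
Every clone of $c_1$ is adjacent to $c_1$.
\end{lemma}
\begin{proof}
Let $b$ be a clone of $a$ with $b\not\sim a$. By Lemma~\ref{lem:second}, every vertex $j$ seen by $a$ sees $c_3$, so $j$ is $c_2$ or a clone of $c_2$. Consider the ring in which $j$ replaces $c_2$. The vertex $b$ is seen by $w$ and is not adjacent to $a$. By Lemmas~\ref{lem:neighbors} and \ref{lem:common}, it is a clone of $a$ in this ring too, so $b\to j$. By symmetry, $a$ and $b$ see the same set $Q$. Every vertex of $Q$ sees $c_3$, and none is seen by $w$.

Take $B=\eps I$, the parameter $\eta\in\R$, and
\[
p_a=(1,0),\qquad p_b=(-1,0),\qquad p_w=(0,\eta\eps).
\]
Place $Q$ at $(0,1)$, place $c_k$ at $(0,k)$ for $3\le k\le m-1$, and place all remaining vertices at the origin. Apart from $w$, only vertices at the origin can see $a$ or $b$.

Let $\eps\to0$, after dividing by $\eps$ each equation whose coefficients all tend to zero. For $i\notin\{a,b,w\}$ we obtain the following. The value $y_i$ is a weighted mean of the $y_j$ over the vertices seen by $i$ whose limiting height differs from that of $i$. The value $x_i$ is a weighted mean of the $x_j$ over the vertices of $\{a,b\}$ seen by $i$. An empty mean is zero. In particular $x=0$ on $Q$.

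The equations of $a$ and $b$, resolved along the two diagonals before rescaling, give
\[
-x_a=y_a=\tfrac12\mu_a,\qquad x_b=y_b=\tfrac12\mu_b,
\]
where $\mu_a$ and $\mu_b$ are weighted means of $y$ on $Q$. The horizontal equation of $w$ makes $x_w$ a weighted mean of $x_a$ and $x_b$. Its vertical equation is
\[
y_w+\eta\bigl(g_{wa}(x_a-x_w)+g_{wb}(x_w-x_b)\bigr)=0 .
\]
Cut this equation and normalize by $y_w=1$. The maximum principle gives a unique solution, independent of $\eta$, with $y>0$ on $Q$. Hence $x_a<x_w<x_b$. The residual is a non-constant affine function of $\eta$, contrary to Lemma~\ref{lem:cut}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $b\notin C$ be seen from $C$. If $b$ sees no vertex of $C$, it is adjacent to all of $C$ by Lemma~\ref{lem:common}. Otherwise, Lemmas~\ref{lem:neighbors} and \ref{lem:third} show that $m=3$ and that $b$ is adjacent to all three vertices. So $\G$ has the ring property, and Lemma~\ref{lem:structure} applies.
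\end{proof}

\section{Mixed Sensing in Space}\label{sec:space}

We now allow two-way links.

\begin{theorem}[Spatial obstruction]\label{thm:space}
A directed graph that is semistable in $\R^3$ for some positive gains is tiered.
\end{theorem}

The third dimension is used only through the next lemma, which is a dynamical relative of coning in rigidity theory \cite{Whiteley}. Its proof is in Appendix~\ref{app:cone}.

\begin{lemma}\label{lem:cone}
If a graph with gains is semistable in $\R^3$, then each of its induced subgraphs is semistable in $\R^2$.
\end{lemma}

It remains to study a ring with one extra vertex. A nearly straight ring under strain drifts along itself, because of its one-way link. The extra vertex turns that drift back into strain.

\begin{lemma}\label{lem:drift}
Let a graph consist of a ring $C$ and a vertex $b$ seen from $C$, and let it be semistable in $\R^2$. If at most one one-way link leaves $b$, then $b$ is adjacent to all of $C$.
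\end{lemma}
\begin{proof}
Suppose that $v\in C$ is not adjacent to $b$. Take $B=\eps I$ and $p_b=(0,1)$. Place $i\in C$ at $(t_i,\eps\eta_i)$, with the $t_i$ distinct and non-zero. The parameter is $\eta\in\R^C$. We write $t_{ij}$, $\eta_{ij}$ and $y_{ij}$ for differences.

Substitute $x_i=\xi+\eps x_i'$ on $C$, with $x'_{c_0}=0$. For each $i\sim b$, add an unknown $\lambda_i$ and the equation $e_{ib}=\eps\lambda_i$. The system remains nonsingular. Substitute for $e_{ib}$ in \eqref{eq:sys}, divide these equations by $\eps$, and let $\eps\to0$. The limit is
\begin{gather}
y_i=(\xi-x_b)t_i+y_b\quad(i\sim b),\label{eq:d1}\\
y_i=g_{ib}\lambda_i\quad(i\in C),\label{eq:d2}\\
x_b=\textstyle\sum_jg_{bj}\lambda_jt_j,\qquad y_b=-\sum_jg_{bj}\lambda_j,\label{eq:d3}\\
\xi+g_{ib}\lambda_it_i+(\Lambda x')_i+\textstyle\sum_{j\in C}g_{ij}t_{ij}\eta_{ij}y_{ij}=0,\label{eq:d4}
\end{gather}
where terms with zero gain are omitted, and $\Lambda$ is the Laplacian on $C$ with weights $g_{ij}t_{ij}^2$. Let $\pi$ be a positive left null vector of $\Lambda$. Replace one of the equations \eqref{eq:d4} by their $\pi$-weighted sum, cut this sum, and normalize by $\xi=1$.

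Put $\kappa=1-x_b$, and use \eqref{eq:d2} to eliminate $\lambda_i$ when $i\to b$. Then \eqref{eq:d1}--\eqref{eq:d3} are the Lagrange conditions for minimizing
\[
(1-\kappa)^2+y_b^2+\sum_{j\leftrightarrow b}\frac{g_{bj}}{g_{jb}}(\kappa t_j+y_b)^2
\]
over $(\kappa,y_b)$. The sum runs over two-way links, and there is one constraint $\kappa t_j+y_b=0$ if there is a one-way link $b\to j$. So \eqref{eq:d1}--\eqref{eq:d3} have a unique solution, which is independent of $\eta$ and of $t_v$. The remaining equations \eqref{eq:d4} determine $x'$.

The objective is at least one when $\kappa=0$, and it takes smaller values at some feasible points near the origin. Hence $\kappa\ne0$. Next, $y$ is not identically zero on $C$. If it were, then by \eqref{eq:d1} the vertex $b$ would have a single neighbor $i$, necessarily with $i\to b$. Then $\lambda_i=0$, $y_b=0$ and $\kappa t_i=0$, which is false.

Now $y_v=0$. The other points $(t_i,y_i)$ lie on at most one line, and that line is not the horizontal axis. We can therefore choose $t_v$ so that $y$ is not an affine function of $t$ on $C$.

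Number $C$ cyclically. Since $\pi^\top\Lambda=0$, the net flow
\[
J=(\pi_ig_{i,i+1}-\pi_{i+1}g_{i+1,i})\,t_{i,i+1}^2
\]
is the same on all links of $C$. The one-way link shows that $J>0$. The residual is a constant plus
\[
J\sum_i(\eta_i-\eta_{i+1})\frac{y_i-y_{i+1}}{t_i-t_{i+1}} .
\]
The slopes in this sum are not all equal, so the residual takes both signs. This contradicts Lemma~\ref{lem:cut}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
By Lemma~\ref{lem:structure}, it suffices to verify the ring property. Let $b\notin C$ be seen from a ring $C$. By Lemmas~\ref{lem:cone} and \ref{lem:drift}, either $b$ is adjacent to all of $C$, or at least two one-way links lead from $b$ to $C$. For $m=3$ the second alternative implies the first, so rings of length three have the required property. Suppose then that $m\ge4$ and that $b$ sees a vertex of $C$.

Assume first that $b$ is adjacent to all of $C$. Then some triple $b,c_i,c_{i+1}$ is a ring. To find it, choose $c_i\not\to b$ and $c_{i+1}\to b$ if possible. Failing that, choose $b\to c_i$ and $b\not\to c_{i+1}$. If all links at $b$ are two-way, choose a one-way link of $C$. This triangle sees $c_{i+2}$, so $c_{i+2}\sim c_i$, a contradiction.

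Assume next that two one-way links lead from $b$ to $C$. Choose a one-way link $b\to c_j$ such that the next neighbor $c_i$ of $b$ along $C$ sees $b$. The head of the second one-way link lies outside the path $c_j,\dots,c_i$, so this path and $b$ form a ring $C'$. The vertex $c_{i+1}$ is seen from $C'$, and its neighbors on $C'$ are among $c_i,b,c_j$. Either alternative, applied to $C'$ and $c_{i+1}$, gives $c_{i+1}\sim c_j$. So $c_{i+1}$ is the only vertex of $C\setminus C'$. Hence $|C'|=m\ge4$, and $b\to c_{i+1}$ is one-way. But then neither alternative holds for $C'$ and $c_{i+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:suff}, (c) implies (b), and (b) plainly implies (a). Assume (a), so that $\G$ is semistable. If $d\ge3$, it is tiered by Theorem~\ref{thm:space}. If $d=2$, let $S$ be a strong component with a one-way link, and keep only the arcs with tail in $S$. The resulting graph is oriented, and its spectrum consists of that of $M_S$ and zeros. Theorem~\ref{thm:plane} shows that $S$ has the required form.

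Let $X$ be closed and $p$ generic. Restriction from $\V$ to $X$ is surjective, and it intertwines $M$ with the matrix $M_X$ of the induced graph. It therefore maps the generalized kernel of $M$, which is $\T$, onto that of $M_X$. Every flex of $X$ lies in $\ker M_X$, so $X$ is $d$-rigid.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oriented}]
By Theorems~\ref{thm:main} and \ref{thm:suff}, the conditions hold exactly when $\G$ is tiered and satisfies \eqref{eq:count}. In a tiered oriented graph, every component is complete (possibly a single vertex) or a ring, and has common anchors. Let $S_t$ have $k$ of them. The proof of Theorem~\ref{thm:suff} shows that $\phi_t=\psi(k)$, except for rings with $m\ge4$ and $k\le d-2$, which violate \eqref{eq:count}. Finally, $\psi(k)=\psi(|X_{t-1}|)$ if and only if $k\ge\min\{d,|X_{t-1}|\}$. Finding the strong components and counting their arcs takes linear time.
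\end{proof}

\section{Further directions}

One case is not settled here: necessity in the plane when a strong component has both one-way and two-way links. The configurations of Section~\ref{sec:plane} use the absence of two-way links, and Lemma~\ref{lem:cone} costs a dimension. The proof of Theorem~\ref{thm:space} does show that a planar counterexample would have an induced subgraph that is not semistable.

Theorem~\ref{thm:main} also does not say which unequal gains are universally stable on a tiered graph. It would be useful to describe them, since the proofs in Section~\ref{sec:suff} rely on exact cancellations. Finally, our results concern stability at all generic targets. They do not decide whether every strongly admissible orientation is stable at some target, which is the directed case of a question in \cite{TZDS}.

\begin{thebibliography}{99}
\bibitem{KBF} L.~Krick, M.~E. Broucke, and B.~A. Francis, ``Stabilisation of infinitesimally rigid formations of multi-robot networks,'' \emph{Int. J. Control}, vol.~82, pp. 423--439, 2009.
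\bibitem{Sun} Z.~Sun, S.~Mou, B.~D.~O. Anderson, and M.~Cao, ``Exponential stability for formation control systems with generalized controllers: A unified approach,'' \emph{Syst. Control Lett.}, vol.~93, pp. 50--57, 2016.
\bibitem{BS} J.~Baillieul and A.~Suri, ``Information patterns and hedging Brockett's theorem in controlling vehicle formations,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2003.
\bibitem{Hendrickx} J.~M. Hendrickx, B.~D.~O. Anderson, J.-C. Delvenne, and V.~D. Blondel, ``Directed graphs for the analysis of rigidity and persistence in autonomous agent systems,'' \emph{Int. J. Robust Nonlinear Control}, vol.~17, pp. 960--981, 2007.
\bibitem{Yu3D} C.~Yu, J.~M. Hendrickx, B.~Fidan, B.~D.~O. Anderson, and V.~D. Blondel, ``Three and higher dimensional autonomous formations: Rigidity, persistence and structural persistence,'' \emph{Automatica}, vol.~43, pp. 387--402, 2007.
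\bibitem{Coleader} B.~D.~O. Anderson, C.~Yu, S.~Dasgupta, and A.~S. Morse, ``Control of a three-coleader formation in the plane,'' \emph{Syst. Control Lett.}, vol.~56, pp. 573--578, 2007.
\bibitem{Cao} M.~Cao, A.~S. Morse, C.~Yu, B.~D.~O. Anderson, and S.~Dasgupta, ``Maintaining a directed, triangular formation of mobile autonomous agents,'' \emph{Commun. Inf. Syst.}, vol.~11, pp. 1--16, 2011.
\bibitem{YuPlane} C.~Yu, B.~D.~O. Anderson, S.~Dasgupta, and B.~Fidan, ``Control of minimally persistent formations in the plane,'' \emph{SIAM J. Control Optim.}, vol.~48, pp. 206--233, 2009.
\bibitem{TZS} L.~Theran, D.~Zelazo, and J.~Sidman, ``A geometric view of formation control with application to directed sensing,'' arXiv:2512.06195, 2025.
\bibitem{TZDS} L.~Theran, D.~Zelazo, S.~Dewar, and B.~Schulze, ``Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing,'' arXiv:2609.13423, 2026.
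\bibitem{Horgan} C.~O. Horgan, ``Korn's inequalities and their applications in continuum mechanics,'' \emph{SIAM Rev.}, vol.~37, pp. 491--511, 1995.
\bibitem{Whiteley} W.~Whiteley, ``Cones, infinity and 1-story buildings,'' \emph{Structural Topology}, no.~8, pp. 53--70, 1983.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

By a \emph{triangle} we mean a ring of length three. A \emph{block} is a ring, or a complete, strongly connected set that contains a one-way link.

\emph{Claim: a vertex $x\notin T$ seen from a block $T$ is adjacent to all of $T$.}
For rings this is the hypothesis, so let $T$ be complete. Let $T_+$ consist of its vertices that see $x$, let $T_0$ consist of those not adjacent to $x$, and let $T_-$ be the rest. Suppose that $T_0\ne\emptyset$. The ring property gives two facts:
\begin{enumerate}[(i)]
\item no triangle in $T$ meets both $T_+$ and $T_0$;
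\item no triangle through $x$ sees a vertex of $T_0$.
\end{enumerate}

Suppose that some link between $T_+$ and $T_0$ is one-way. Choose such a link $y_k\to y_0$ with a return path $y_0\to\dots\to y_k$ in $T$ that is as short as possible. For $j\ge i+2$ the link $y_j\to y_i$ is one-way, so any three consecutive vertices form a triangle. By (i), $k\ge3$. If an interior vertex lay in $T_+\cup T_0$, then one end of the path would lie in the other of these two sets. This contradicts (i) if the two vertices are consecutive, and minimality otherwise. So $y_{k-1}\in T_-$, and it sees both ends. Then $x$, $y_{k-1}$ and the end in $T_+$ form a triangle that violates (ii).

Hence all links between $T_+$ and $T_0$ are two-way. By (i), so are all links inside $T_+$ and inside $T_0$. Thus $T_-\ne\emptyset$, and some $y\in T_-$ sees a vertex $z\in T_+\cup T_0$. By (ii), $y$ sees no vertex of $T_+$. So $z\in T_0$, and $y$, $z$ and any vertex of $T_+$ form a triangle that violates (i). This proves the claim.

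Together with the ring property, the claim gives:
\begin{itemize}
\item[$(*)$] if $x\notin T$ is seen from a block $T$ and sees a vertex of $T$, then $T$ is complete and $T\cup\{x\}$ is a block.
\end{itemize}

Let $S$ be a strong component with a one-way link. A shortest directed cycle in $S$ that contains a one-way link has no chord, so it is a ring. Let $T$ be a maximal block in $S$. By the claim and $(*)$, an outside vertex seen from $T$ is seen by all of $T$ and sees none of it. It remains to prove that $T=S$.

Otherwise, choose a shortest path $x_1\to\dots\to x_r\to t$, with $x_1$ seen from $T$, all $x_i\notin T$, and $t\in T$. Then $r\ge2$. Only $x_1$ is seen from $T$, only $x_r$ sees a vertex of $T$, and the path has no forward chord.

If $x_j\to x_i$ for some $j\ge i+2$, then a shortest such chord closes a ring. Choose a block of the form $\{x_i,\dots,x_j\}$ with $j$ maximal. If $j<r$, the claim gives $x_{j+1}\to x_i$, and $(*)$ contradicts the choice of $j$. If $j=r$, the claim gives $t\sim x_{i+1}$, which is false. So there is no such chord, and $t,x_1,\dots,x_r$ is a ring.

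Let $t'\in T$ be seen by $t$. Since $t'\to x_1$, the ring property gives $r=2$ and $t'\sim x_2$, so $x_2\to t'$. Repeating the argument, we find that $x_2$ sees all of $T$. For each $t\in T$, the triangle $t,x_1,x_2$ then sees the rest of $T$, so $T$ is complete. Thus $T\cup\{x_1,x_2\}$ is a larger block, a contradiction. \hfill$\qed$

\section{Proof of Lemma~\ref{lem:cone}}\label{app:cone}

Let $q$ be a planar configuration of $X\subseteq\V$, and let $M_X$ be the matrix of the induced graph at $q$. Place $i\in X$ at $(q_i,1)$, and every other vertex at the origin of $\R^3$. For $B=\diag(1,1,\eps)$, the determinant in \eqref{eq:pencil} is a polynomial $f(s,\eps)$. It has no zero with $\operatorname{Re}s>0$ and $\eps>0$.

Write the displacement of a vertex as $(u_i,z_i)\in\R^2\times\R$. For $i\in X$, replace the unknown $z_i$ by $\zeta_i=z_i+q_i^\top u_i$, and subtract $q_i$ times the third equation of $i$ from its first two. For $j\notin X$, put $\zeta_j=z_j$. The determinant is unchanged, and the matrix becomes
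\[
\begin{bmatrix}sI+M_X+O(\eps)&O(\eps)\\ O(\eps)&N\end{bmatrix}.
\]
Here $N$ is the matrix of the following equations, in which $i\in X$ and $j\notin X$:
\begin{align*}
s\eps\zeta_i+\textstyle\sum_jg_{ij}(\zeta_i-\zeta_j-q_i^\top u_j)&=0,\\
s\eps\zeta_j+\textstyle\sum_ig_{ji}(\zeta_j-\zeta_i+q_i^\top u_j)&=0,\\
su_j+\textstyle\sum_ig_{ji}(\zeta_j-\zeta_i+q_i^\top u_j)q_i&=0.
\end{align*}

For real $s>0$, eliminate $u_j$ using the last equation. The matrix acting on $\zeta$ is then $s\eps I+\Lambda_s$. Here $\Lambda_s$ is independent of $\eps$ and has zero row sums. As $s\to\infty$, it tends to the Laplacian $\Lambda$ of the graph formed by the arcs between $X$ and its complement. Both $\Lambda_s$ and $\Lambda$ are block triangular along the strong components of that graph.

Let $k$ be the number of these components that are closed. In $\Lambda$, each closed block has a simple zero eigenvalue, and the other blocks are invertible. For large $s$ the same holds in $\Lambda_s$, whose closed blocks still have zero row sums. Closed blocks are not coupled to one another, so zero is a semisimple eigenvalue of $\Lambda_s$ with multiplicity $k$.

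For each large $s$ we therefore have $N^{-1}=O(1/\eps)$ and $\det N=\eps^k\chi(s)+O(\eps^{k+1})$, where $\chi$ is a polynomial and $\chi(s)\ne0$. Taking the Schur complement of $N$ gives
\[
f(s,\eps)=\eps^k\chi(s)\det(sI+M_X)+O(\eps^{k+1}).
\]
This holds for all large $s$, so it is an identity between polynomials. Thus $\eps^{-k}f(s,\eps)$ converges locally uniformly to the non-zero polynomial $\chi(s)\det(sI+M_X)$. By Hurwitz's theorem, the limit has no zero with $\operatorname{Re}s>0$. Hence $M_X$ has no eigenvalue with negative real part. \hfill$\qed$

\end{document}
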